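# A Short Proof of the Residual Lower Bound for Agreement-on-the-Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agreement between classifiers can be measured without labels, which makes it a useful proxy for accuracy under distribution shift. For linear classifiers on Gaussian data, Baek, Raghunathan and Kolter (2025) bound the perturbation residual of agreement from below by an explicit multiple of the worst accuracy residual. In this work, we prove their inequality, with the same constant, from two comparisons of signs and the convexity of the probit. The proof needs no derivative formula or tail bound for the bivariate normal distribution. We state one hypothesis that the original proof uses tacitly: the worst model is no worse than chance after the shift. Without it the printed theorem is false, and we show that the threshold of one half cannot be lowered.

## 1 INTRODUCTION

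Estimating the accuracy of a classifier on shifted data is hard when that data has no labels. Two empirical regularities help. Across many collections of models, out-of-distribution (OOD) accuracy is nearly linear in in-distribution (ID) accuracy on the probit scale (Miller et al., 2021). Pairwise agreement tends to follow the same line, and to leave it when accuracy does (Baek et al., 2022).

Baek et al. (2025) study this coupling for linear classifiers on a Gaussian mixture. Their main theorem (Theorem 5.1) says that a model falling below the accuracy line forces a proportionally large *perturbation residual*, one of three terms that make up the agreement residual. Their proof differentiates the probit of a sum of bivariate normal CDFs along a path, and controls the derivative with a tail inequality of Willink (2005).

In this work, we compare the two ends of that path directly. Our contributions are as follows.

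- In §4, we obtain the lower bound with its original constant, in every dimension and for arbitrary covariances. The complete proof (§A.1) consists of three one-line inequalities.
- In §5, we show that the printed statement fails without a hypothesis that its proof uses, namely that the worst model has OOD accuracy at least $1/2$. We also extend the bound below chance, far enough to include every instance in which the key estimate of the original proof is true. The proof in §A.1 does not depend on these additions.

## 2 RELATED WORKS

**Accuracy-on-the-Line** Miller et al. (2021) document the linear trend and analyze it in the Gaussian model used here. They observe that a mean shift chosen against the classifier breaks the trend (their Appendix E.2). Our counterexample uses a shift of this kind. Sanyal et al. (2024) show that noisy data and nuisance features can even reverse the trend.

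**Agreement-on-the-Line** Baek et al. (2022) discovered the phenomenon, and Lee et al. (2023) analyze it for random features regression. The closest work is Baek et al. (2025), which contains the only earlier proof of the lower bound that we know of. From it we take the pairing of the worst model with the Bayes classifier, the identities in Equation 3, and the idea of comparing the agreement of this pair with accuracy.

**Bivariate Normal Bounds** Regressing one Gaussian coordinate on the other is a classical device. The first step of our proof is a special case of Lemma A.3 of Baek et al. (2025), which they deduce from Willink (2005). The second is an integrated counterpart of their derivative estimate, which uses a formula from Drezner and Wesolowsky (1990). We prove both steps directly. What is new is the use of a single sign comparison for both, and the chord argument that combines them.

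## 3 PRELIMINARIES

### 3.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and CDF, and call $\Phi^{-1}$ the probit. For an event $E$, $\mathbb{E}[Z;E]$ means $\mathbb{E}[Z\mathbf{1}_E]$.

### 3.2 Data and Model Collection

The label $y$ is uniform on $\{-1,1\}$. Under the original distribution $D$, we have $\boldsymbol{x}\mid y\sim\mathcal{N}(y\boldsymbol{\mu},\sigma^2\Sigma)$ with $\boldsymbol{\mu}\neq0$. The shifted distribution $D'$ has the same form, with parameters $\boldsymbol{\mu}',\sigma',\Sigma'$. Both covariances are positive definite.

A nonzero vector $\boldsymbol{w}$ predicts $\operatorname{sgn}(\boldsymbol{w}^T\boldsymbol{x})$. We consider any collection $\mathcal{M}=\{\boldsymbol{w}_i\}_{i=1}^n$ that contains the Bayes classifier $\boldsymbol{w}^\star\propto\Sigma^{-1}\boldsymbol{\mu}$. This includes the convex collections in the theorem of Baek et al. (2025). Their members are $a\boldsymbol{w}^\star+\sqrt{1-a^2}\,\boldsymbol{\epsilon}$, with $a\in[0,1]$ and $\boldsymbol{w}^\star,\boldsymbol{\epsilon}$ orthonormal.

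### 3.3 Accuracy and Agreement

The probit-scaled ID accuracy of $\boldsymbol{w}_i$ and the similarity score of a pair are

$$x_i=\frac{\boldsymbol{w}_i^T\boldsymbol{\mu}}{\sigma\|\Sigma^{1/2}\boldsymbol{w}_i\|},\qquad \rho_{ij}=\frac{\boldsymbol{w}_i^T\Sigma\boldsymbol{w}_j}{\|\Sigma^{1/2}\boldsymbol{w}_i\|\,\|\Sigma^{1/2}\boldsymbol{w}_j\|}.\tag{1}$$

Define $x_i'$ in the same way under $D'$, so that $\mathrm{Acc}_{D'}(\boldsymbol{w}_i)=\Phi(x_i')$. The index $*$ refers to $\boldsymbol{w}^\star$.

Let $b(u,v,\rho)=\Pr(UV>0)$, where $U,V$ are jointly normal with means $u,v$, unit variances and correlation $\rho$. In terms of the bivariate normal CDF, this is $\mathrm{BvN}(u,v;\rho)+\mathrm{BvN}(-u,-v;\rho)$. The ID agreement of a pair is $b(x_i,x_j,\rho_{ij})$.

### 3.4 Residuals

The accuracy line has slope $m=x_*'/x_*$, and the signed accuracy residual of $\boldsymbol{w}_i$ is $\delta_i=x_i'-mx_i$. The perturbation residual is

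$$p(\boldsymbol{w}_i,\boldsymbol{w}_j)=\Phi^{-1}\big(b(mx_i,mx_j,\rho_{ij})\big)-\Phi^{-1}\big(b(mx_i+\delta_i,mx_j+\delta_j,\rho_{ij})\big).\tag{2}$$

Parallel pairs have infinite probit agreement, so maxima of $|p|$ range over non-parallel pairs. Substituting $\Sigma^{-1}\boldsymbol{\mu}$ in Equation 1 and using the definition of $m$ gives

$$x_*=\|\Sigma^{-1/2}\boldsymbol{\mu}\|/\sigma,\qquad \rho_{i*}=x_i/x_*,\qquad \delta_*=0.\tag{3}$$

## 4 LOWER BOUND ON THE PERTURBATION RESIDUAL

In this section, we state the main result. Let $\boldsymbol{w}_{\mathrm{bad}}\in\mathcal{M}$ maximize $|\delta_i|$, and set

$$s=m\sqrt{x_*^2-x_{\mathrm{bad}}^2},\qquad \kappa=\Phi(s)-\Phi(-s).$$

**Theorem 4.1** (Baek et al., 2025, Theorem 5.1, with its tacit hypothesis stated) *Suppose that $\delta_{\mathrm{bad}}<0$ and $\mathrm{Acc}_{D'}(\boldsymbol{w}_{\mathrm{bad}})\ge1/2$. Then*

$$\max_{i,j}|p(\boldsymbol{w}_i,\boldsymbol{w}_j)|\ \ge\ \kappa\,|\delta_{\mathrm{bad}}|.\tag{4}$$

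The proof is in §A.1. It compares the agreement of $\boldsymbol{w}_{\mathrm{bad}}$ and $\boldsymbol{w}^\star$ with the accuracy of $\boldsymbol{w}_{\mathrm{bad}}$, before and after the perturbation by $\delta_{\mathrm{bad}}$. First, agreement starts at least as high as accuracy. Second, it falls by at least $\kappa$ times as much. Third, the probit grows steeper on $[1/2,1)$, so the factor $\kappa$ survives probit scaling.

**Comparison with the Original Proof** The original argument (Equations 26–46 of Baek et al., 2025) uses the partial derivatives of $\mathrm{BvN}$, a reflection identity, Willink's inequality, and a bound on a ratio of Gaussian densities at every point of a path. All four are removed here. Convexity lets us compare the levels of agreement and accuracy at the unperturbed point alone, where the comparison follows from the symmetry of a centered Gaussian.

## 5 MODELS THAT FALL BELOW CHANCE

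### 5.1 The Hypothesis Cannot Be Dropped

The printed theorem does not mention OOD accuracy, and its proof explicitly assumes only $m>0$ and $x_{\mathrm{bad}}>0$. The hypothesis enters just after Equation 44 of that paper. There, for each $u$ between $x'_{\mathrm{bad}}$ and $mx_{\mathrm{bad}}$, the agreement $z=b(u,mx_*,x_{\mathrm{bad}}/x_*)$ is shown to be at least $\Phi(u)$, and the authors infer that

$$\phi(u)\ \ge\ \phi\big(\Phi^{-1}(z)\big).\tag{5}$$

Since $\phi$ decreases only on $[0,\infty)$, this inference needs $x'_{\mathrm{bad}}\ge0$. That is exactly the hypothesis of Theorem 4.1, and no other proof can dispense with it.

**Proposition 5.1** *For every $\eta>0$, there are a mean shift and a convex collection $\{\boldsymbol{w}^\star,\boldsymbol{w}_{\mathrm{bad}}\}$ with $m=1/2$, $x_{\mathrm{bad}}>0$, $\delta_{\mathrm{bad}}<0$ and $\mathrm{Acc}_{D'}(\boldsymbol{w}_{\mathrm{bad}})>1/2-\eta$ for which Equation 4 fails. If OOD accuracy is unrestricted, the ratio of its left side to its right side can be arbitrarily small.*

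The construction is in §A.2.

### 5.2 What Remains True

Equation 5 can still hold for some negative $u$. The next result covers these instances too, and gives a bound that holds however low the OOD accuracy falls.

**Proposition 5.2** *Suppose that $m>0$ and $x'_{\mathrm{bad}}<0<x_{\mathrm{bad}}$. Then $p(\boldsymbol{w}_{\mathrm{bad}},\boldsymbol{w}^\star)\ge\kappa\,mx_{\mathrm{bad}}$. Moreover, Equation 4 holds whenever*

$$b(x'_{\mathrm{bad}},\,x_*',\,x_{\mathrm{bad}}/x_*)\ \ge\ 1/2.\tag{6}$$

*This condition is satisfied whenever Equation 5 is true for all $u\in[x'_{\mathrm{bad}},mx_{\mathrm{bad}}]$.*

We prove this in §A.3. When $\Sigma'=\Sigma$, Equation 6 says that $\boldsymbol{w}_{\mathrm{bad}}$ and $\boldsymbol{w}^\star$ agree on at least half of the OOD inputs.

## 6 CONCLUSION

The residual lower bound follows from Gaussian regression, applied once in each direction, and the convexity of the probit above one half. The same convexity explains why the bound can fail for models below chance. As in the original theorem, the result concerns the perturbation residual alone. We do not address cancellation with the other two terms of the agreement residual.

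## A APPENDIX

### A.1 PROOF OF THEOREM 4.1: THE LOWER BOUND

If $\kappa\le0$ there is nothing to prove, so assume $m>0$ and $|x_{\mathrm{bad}}|<x_*$. Put

$$h=mx_{\mathrm{bad}},\qquad k=mx_*,\qquad \rho=h/k,\qquad r=|\delta_{\mathrm{bad}}|.$$

The hypotheses say that $0<r\le h$, so $0<\rho<1$. Let $X,T$ be jointly normal with means $h,k$, unit variances and correlation $\rho$, and let $A(t)=\Pr\big((X-t)T>0\big)$. By Equations 2 and 3,

$$p(\boldsymbol{w}_{\mathrm{bad}},\boldsymbol{w}^\star)=\Phi^{-1}(A(0))-\Phi^{-1}(A(r)).$$

Uncorrelated jointly normal variables are independent, which gives two facts.

- $X-\rho T$ is independent of $T$. It is centered, so its sign has mean $0$.
- $T-\rho X$ is independent of $X$. Its mean $k(1-\rho^2)$ is $s$ times its standard deviation $\sqrt{1-\rho^2}$, so its sign has mean $\kappa$.

**Agreement starts above accuracy.** The events $\{XT>0\}$ and $\{X>0\}$ coincide when $T>0$, and $X<X-\rho T$ when $T<0$. Hence

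$$A(0)-\Phi(h)=-\mathbb{E}[\operatorname{sgn}X;\,T<0]\ \ge\ -\mathbb{E}[\operatorname{sgn}(X-\rho T);\,T<0]=0.\tag{7}$$

**Agreement falls at least $\kappa$ times as much.** The fall in accuracy is $q=\Phi(h)-\Phi(h-r)=\Pr(0<X<r)$. The signs of $X$ and $X-r$ are opposite exactly when $0<X<r$, and then $T>T-\rho X$. Hence

$$A(0)-A(r)=\mathbb{E}[\operatorname{sgn}T;\,0<X<r]\ \ge\ \mathbb{E}[\operatorname{sgn}(T-\rho X);\,0<X<r]=\kappa q.\tag{8}$$

**The probit preserves the factor.** The chord of $\Phi^{-1}$ over $[\Phi(h)-q,\,\Phi(h)]$ has slope $r/q$. Since $r\le h$, this interval lies in $[1/2,1)$, where $\Phi^{-1}$ is convex. By Equation 7 and $\kappa\le1$, passing to $[A(0)-\kappa q,\,A(0)]$ moves neither endpoint to the left, so the slope of the chord does not decrease. With Equation 8, this gives

$$p(\boldsymbol{w}_{\mathrm{bad}},\boldsymbol{w}^\star)\ \ge\ \Phi^{-1}(A(0))-\Phi^{-1}(A(0)-\kappa q)\ \ge\ \kappa q\cdot\frac rq=\kappa\,|\delta_{\mathrm{bad}}|.\tag{9}$$

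■

### A.2 PROOF OF PROPOSITION 5.1: COUNTEREXAMPLES

Take $\Sigma=\Sigma'=I$, $\sigma=\sigma'=1/2$ and orthonormal vectors $\boldsymbol{\mu},\boldsymbol{\epsilon}$, so that $\boldsymbol{w}^\star=\boldsymbol{\mu}$. For $a\in[0,1)$ and $\beta>0$, let

$$\boldsymbol{w}_{\mathrm{bad}}=a\boldsymbol{\mu}+\sqrt{1-a^2}\,\boldsymbol{\epsilon},\qquad \boldsymbol{\mu}'=\tfrac12\boldsymbol{\mu}-\beta\boldsymbol{\epsilon}.$$

In the notation of §A.1,

$$m=\tfrac12,\qquad k=1,\qquad h=\rho=a,\qquad s=\sqrt{1-a^2},\qquad r=-\delta_{\mathrm{bad}}=2\beta\sqrt{1-a^2}.$$

The collection has only one pair, whose perturbation residual we call $p$.

For the first claim, fix $\beta$ so small that $\Phi(-2\beta)>1/2-\eta$. At $a=0$ the variables $X$ and $T$ are independent, so $A(0)=1/2$ and Equation 8 is an equality. Strict convexity of $\Phi$ on $(-\infty,0]$ gives

$$\tfrac12>A(r)=(1-\kappa)\Phi(0)+\kappa\Phi(-r)>\Phi(-\kappa r).$$

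Thus $|p|<\kappa r$. By continuity this persists for small $a>0$, where $x_{\mathrm{bad}}=2a>0$ and the OOD accuracy is $\Phi(a-r)>1/2-\eta$.

For the second claim, fix any $a\in(0,1)$ and let $\beta\to\infty$. Both $A(0)$ and $\kappa>0$ stay fixed, and $A(r)\to\Pr(T<0)=\Phi(-1)$. So $p$ stays bounded while $\kappa r\to\infty$. ■

### A.3 PROOF OF PROPOSITION 5.2: EXTENSION BELOW CHANCE

We keep the notation of §A.1, now with $r>h>0$. We have $\rho<1$, since a multiple of $\boldsymbol{w}^\star$ has zero accuracy residual. The argument of §A.1 with $h$ in place of $r$ gives

$$\Phi^{-1}(A(0))-\Phi^{-1}(A(h))\ge\kappa h.\tag{10}$$

Conditioning on $X$ in the identity $A(t)=\Pr(T<0)+\mathbb{E}[\operatorname{sgn}T;\,X>t]$ gives

$$A(t)=\Phi(-k)+\int_t^\infty f(v)\,dv,\qquad f(v)=\phi(v-h)G(v),\qquad G(v)=2\Phi\Big(s+\frac{\rho v}{\sqrt{1-\rho^2}}\Big)-1.$$

On $[0,\infty)$, the function $G$ is increasing, concave and at least $\kappa$. So on this range $A$ decreases and $(\log f)''\le-1$. The first claim follows from Equation 10 and $A(r)\le A(h)$.

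Next, assume Equation 6, which reads $A(r)\ge1/2$. We show that $f\ge\kappa\phi(0)$ on $[h,r]$. This holds at $h$. If it failed at some $t\in(h,r]$, concavity would force $(\log f)'(t)\le0$. Then $f(t+v)\le f(t)e^{-v^2/2}<\kappa\phi(v)$ for all $v\ge0$. Since $s\le k$, we would reach the contradiction

$$A(r)\le A(t)<\Phi(-k)+\kappa/2=\Phi(-k)+\Phi(s)-\tfrac12\le\tfrac12.$$

Therefore $A(h)-A(r)\ge\kappa\phi(0)(r-h)$. The probit has slope at least $1/\phi(0)$ everywhere, so

$$\Phi^{-1}(A(h))-\Phi^{-1}(A(r))\ge\kappa(r-h).$$

Adding Equation 10 proves Equation 4.

Finally, for $v\ge h$ we have $G(v)\ge G(h)=2\Phi\big(k/\sqrt{1-\rho^2}\big)-1>2\Phi(k)-1$, and integrating gives $A(h)>1/2$. Equation 5 with $u=h-t$ says that $|\Phi^{-1}(A(t))|\ge|h-t|$. If this holds on $[0,r]$, then $A$ never equals $1/2$ on $(h,r]$. By continuity $A(r)>1/2$, so Equation 6 holds. ■
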